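# How Much Mixing Does LMS with Momentum Need? A Critical Exponent 4/3 for Bounded Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerencsér, Csáji and Sabanis studied the weak limit of LMS with momentum $\gamma\to1$ and gain $\mu=c(1-\gamma)^2$. We ask which strong mixing rates $a(n)$ guarantee that the steady-state error also has the second moments of this limit. We consider stationary signals with bounded noise and regressors of norm at most one, in dimension at least two. For $c<1$, the necessary and sufficient condition is $\sum a(n)<\infty$. For $c=1$, it is $a(n)=o(n^{-4/3})$. For $c>1$, every subexponential rate allows a signal on which all moments diverge. The positive results for $c\le1$ come with a formula for the worst-case mean-square error that is sharp up to constant factors.

## 1. Introduction

- For independent data and small gains, LMS with gain $\mu$ and fixed momentum $\gamma$ performs like plain LMS with gain $\mu/(1-\gamma)$, as shown by Yuan, Ying and Sayed [2].
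- Gerencsér, Csáji and Sabanis [1] extended the comparison to mixing signals. They put $\lambda=1-\gamma$ and $\mu=c\lambda^2$, and derived a Gaussian weak limit for a stopped error process. They singled out $c=1$ as the value at which the two algorithms have equal asymptotic covariances.
- A weak limit does not control the mean-square error. Here we determine how far their result can be strengthened to convergence of second moments.

For stationary signals with $|x_n|\le1$, bounded noise and dimension $d\ge2$, we prove the following.

| Gain | Which strong mixing rates guarantee convergence of the covariance? |
|---|---|
| $c<1$ | exactly those with $\sum a(n)<\infty$ |
| $c=1$ | exactly those with $n^{4/3}a(n)\to0$ |
| $c>1$ | no subexponential rate does; $e^{-n\log^2n}$ does |

- Summability also suffices for plain LMS. So at $c=1$ the two algorithms can have the same weak limit and mean-square errors of different orders.
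- Earlier moment bounds for momentum assume independent data [2, 3], or conditional excitation with $\gamma=O(\mu)$, as in Jin, Zheng and Guo [4]. The classical theory of plain LMS [5] uses uniform mixing. To our knowledge, no necessary and sufficient strong mixing rate was known.
- The closest negative result is by Li and Wu [6], who obtain Gaussian limits without stationary moments for plain SGD with unbounded dependent regressors. Our signals are bounded, and for summable rates the failure is caused by momentum alone.
- Our example for $c>1$ combines two known mechanisms. One is the resonance of momentum, studied by Banman et al. [7]. The other is moment growth during long unstable excursions, as in Durmus et al. [8].
- At $c=1$ the recursion is nonexpansive for every input, so those mechanisms are absent. The exponent $4/3$ comes from an unusually fast form of parameter drift, a phenomenon known for plain LMS from [9].

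## 2. Signals and Mixing Rates

A *rate* is a nonincreasing sequence $a(n)\in[0,1]$, $n\ge1$, that tends to zero. It is *subexponential* if $\limsup a(n)^{1/n}=1$.

- **[C0]** The process $\{(x_n,y_n)\}_{n\in\mathbb Z}$ is strictly stationary, with $x_n\in\mathbb R^d$, $d\ge2$, and
$$y_n=x_n^{\mathrm T}\theta^*+v_n,\qquad \mathbb E[x_nv_n]=0,\qquad |x_n|\le1,\qquad |v_n|\le1 .$$
- **[C1]** The matrix $R\doteq\mathbb E[x_nx_n^{\mathrm T}]$ is nonsingular.
- **[C2]** For all events $A$ and $A'$ determined by the signal at times $\le0$ and $\ge n$, respectively,
$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le a(n).$$

If instead $|x_n|^2\le L$, rescaling replaces $c$ by $cL$ in the thresholds.

We use three published facts about functions of such a signal.

**(F1)** [12, Thm. 17.2.1] If $X$ and $X'$ depend on times $\le0$ and $\ge n$, then $|\mathrm{Cov}(X,X')|\le4\|X\|_\infty\|X'\|_\infty a(n)$.

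For the other two, let $X_k$ be a fixed bounded, centered, scalar function of $(x_k,y_k)$. Put $Z_k=X_1+\dots+X_k$, and let $\mathcal F_k$ be the past up to time $k$.

**(F2)** [12, Thm. 18.5.4] If $\sum a(n)<\infty$, then $Z_n/\sqrt n\Rightarrow\mathcal N(0,\sum_{k\in\mathbb Z}\mathbb E[X_0X_k])$.

**(F3)** [13, Prop. 1] Let $Z_k^*=\max(0,Z_1,\dots,Z_k)$, $b\ge0$ and $\Gamma_k=\{Z_k^*>b\}$. Then
$$\mathbb E(Z_n^*-b)_+^2\le4\sum_{k\le n}\mathbb E[X_k^21_{\Gamma_k}]+8\sum_{k<n}\big\|X_k1_{\Gamma_k}\mathbb E[Z_n-Z_k\mid\mathcal F_k]\big\|_1 .$$

By (F1), the right side is at most a constant times $n\big[\mathbb P(\Gamma_n)+\sum_j\min\{a(j),\mathbb P(\Gamma_n)\}\big]$. Suppose that $\sum a(n)<\infty$. Apply this bound to $\pm X_k$, first with $b=0$ and then with $b$ a large multiple of $\sqrt n$. It follows that
$$n^{-1}\max_{k\le n}Z_k^2\quad\text{has bounded mean and is uniformly integrable.}\tag{1}$$

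Constants $C$ may change from line to line. They depend only on $d$, an upper bound for $\sum a(n)$ when it is assumed finite, a positive lower bound for $R$, and a compact subinterval of $(0,\infty)$ containing $c$.

## 3. Momentum LMS

Let $0<\lambda\le1/2$, $\gamma=1-\lambda$ and $\mu=c\lambda^2$. The error $\Delta_n\doteq\theta_n-\theta^*$ satisfies
$$\Delta_{n+1}=\Delta_n+\mu x_{n+1}e_{n+1}+\gamma(\Delta_n-\Delta_{n-1}),\qquad e_{n+1}\doteq v_{n+1}-x_{n+1}^{\mathrm T}\Delta_n,$$
with non-random $\Delta_0=\Delta_{-1}$. We use no truncation.

For summable $a$, put $S\doteq\sum_{k\in\mathbb Z}\mathbb E[v_kv_0x_kx_0^{\mathrm T}]$, and let $P_0$ solve $RP_0+P_0R=S$. In an orthonormal eigenbasis of $R$, with eigenvalues $r_i$, define
$$(\Sigma_c)_{ij}\doteq\frac{c\,S_{ij}}{r_i+r_j+\frac c2(r_i-r_j)^2}.\tag{2}$$

Lemma 3 identifies $\Sigma_c$ as the covariance of the weak limit. It equals the matrix $cP_0$ given in [1] exactly when $RS=SR$, and it always has the same trace. The extra term for noncommuting matrices is known from the additive-noise equation of Liu, Ziyin and Ueda [11]. Our counterexamples have $R=I/d$, so this correction plays no part in them.

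Two quantities govern the second moments:
$$\delta\doteq1-\frac{c(1+\gamma)}2=1-c+\frac{c\lambda}2,\qquad \psi(t)\doteq\min\Big\{\sqrt{1+t},\ \frac1\delta\Big\}.$$
We use $\psi$ only when $\delta\ge0$, with $1/0=\infty$. In that case $c\le4/3$, $\psi\ge1$, and $\psi(Kt)\le\sqrt K\,\psi(t)$ for $K\ge1$. At $c=1$ we have $\delta=\lambda/2$.

## 4. Energy in the Transformed State Space

We apply the transformation of [1, 2]:
$$p_n\doteq(\Delta_n-\Delta_{n-1})/\lambda,\qquad z_n\doteq\Delta_n+\gamma p_n .$$
It gives
$$z_{n+1}=z_n+c\lambda x_{n+1}e_{n+1},\qquad p_{n+1}=\gamma p_n+c\lambda x_{n+1}e_{n+1}.\tag{3}$$
The state $U_n\doteq(z_n,\sqrt\gamma\,p_n)$ therefore obeys
$$U_n=(I+\lambda A_n)U_{n-1}+\lambda W_n,\tag{4}$$
$$A_n\doteq\begin{bmatrix}0&0\\0&-I\end{bmatrix}-c\begin{bmatrix}1&-\sqrt\gamma\\ \sqrt\gamma&-\gamma\end{bmatrix}\otimes x_nx_n^{\mathrm T},\qquad W_n\doteq c\begin{bmatrix}1\\ \sqrt\gamma\end{bmatrix}\otimes x_nv_n .$$

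The norm $|U_n|$ is also used by Lee, Zummo and Wu [3]. Part (a) below is a passivity estimate of the usual kind. Part (b) remains useful when the margin $\delta$ vanishes.

> **Lemma 1: Worst-Case Drift.** Let $\delta\ge0$. For arbitrary inputs with $|x_n|\le1$ and $|v_n|\le1$:
>
> (a) $\|I+\lambda A_n\|\le1$.
>
> (b) If $U_0=0$, then $|U_n|^2\le11\,t\,\psi(t)$, where $t=\lambda n$.

*Proof.* Drop the time indices and mark updated values by a prime. Put $V=|z|^2+\gamma|p|^2$, $f=cxe$ and $g=f-p$. Then (3) gives
$$|z'|^2-|z|^2=2\lambda f^{\mathrm T}(\Delta+\gamma p)+\lambda^2|f|^2,\qquad |p'|^2-|p|^2=\lambda(|f|^2-|p|^2-\gamma|g|^2).$$
Since $2f^{\mathrm T}p=|f|^2+|p|^2-|g|^2$ and $f^{\mathrm T}\Delta=ce(v-e)$,
$$\frac{V'-V}\lambda=2cev-2ce^2+(1+\gamma)|f|^2-\gamma(1+\gamma)|g|^2\le2c(ev-\delta e^2).\tag{5}$$
Taking $v=0$ proves (a). Maximizing over $e$ gives $V_n\le ct/(2\delta)\le t/\delta$ when $U_0=0$.

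For the other bound, let $0<\varepsilon\le1/2$ and $V_\varepsilon\doteq V-\varepsilon z^{\mathrm T}p$. Then $V_\varepsilon\ge V/2$. From $p'=p+\lambda g=f-\gamma g$ we get
$$z'^{\mathrm T}p'-z^{\mathrm T}p=\lambda\big(z^{\mathrm T}g+|f|^2-\gamma f^{\mathrm T}g\big).$$
Combine this with the identity in (5), using
$$\gamma(1+\gamma)\ge\tfrac34,\qquad \varepsilon\gamma f^{\mathrm T}g\le\tfrac\varepsilon2|f|^2+\tfrac14|g|^2,\qquad -\varepsilon z^{\mathrm T}g\le\tfrac{\varepsilon^2}2|z|^2+\tfrac12|g|^2 .$$
As $|f|\le c|e|$ and $(1+\gamma)c^2\le2c$, the result is
$$\frac{V_\varepsilon'-V_\varepsilon}\lambda\le2c|e|-\frac\varepsilon2c^2e^2+\varepsilon^2V_\varepsilon\le\frac2\varepsilon+\varepsilon^2V_\varepsilon .$$
Hence $V_n\le(4t/\varepsilon)\exp(\varepsilon^2t)$. The choice $\varepsilon=1/(2\sqrt{1+t})$ gives $V_n\le11t\sqrt{1+t}$. ∎

## 5. Slowly Rotating Inputs

Identify $\mathbb R^2$ with $\mathbb C$. For $0<\omega<\pi$, put $w=\exp(i\omega)$ and $\Omega\doteq|w-1|/\lambda$. Let $\rho_n(\omega)$ be the value of $|\Delta_n|$ for
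$$x_n=w^n,\qquad v_n=1,\qquad U_0=0 .$$
This is the sine–cosine reference of an adaptive notch filter. Its reduction to a time-invariant system is classical [10].

> **Lemma 2: Response to Rotation.**
>
> (a) If $\delta\ge0$, $\Omega\le1$ and $\lambda T\,\Omega^2(\delta+\Omega^2)\ge80$, then
> $$\frac1T\sum_{n=1}^T\rho_n(\omega)\ge\frac{c}{2\Omega(\delta+\Omega^2)}.$$
>
> (b) If $\delta+\gamma\Omega^2<0$, there is $s>1$ such that $\max_{n\le T}\rho_n(\omega)\ge s^T$ for all large $T$.

*Proof.* Define
$$G(u)\doteq c\lambda\Big(\frac1{u-1}-\frac\gamma{u-\gamma}\Big).$$
From $|w-\gamma|^2=\lambda^2(1+\gamma\Omega^2)$ we obtain
$$|G(w)|=\frac c{\Omega\sqrt{1+\gamma\Omega^2}},\qquad 1+\operatorname{Re}G(w)=\frac{\delta+\gamma\Omega^2}{1+\gamma\Omega^2}.\tag{6}$$

(a) Put $(\hat z_n,\hat p_n,D_n)=w^{-n-1}(z_n,p_n,\Delta_n)$. Then $D_n=\hat z_n-\gamma\hat p_n$, and (3) becomes
$$w\hat z_{n+1}=\hat z_n+c\lambda e_{n+1},\qquad w\hat p_{n+1}=\gamma\hat p_n+c\lambda e_{n+1},\qquad e_{n+1}=1-\operatorname{Re}D_n .\tag{7}$$
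This system has an equilibrium with $D^*=G(w)/(1+\operatorname{Re}G(w))$. Its energy is $(1+2\gamma\Omega^2)|D^*|^2\le3|D^*|^2$. By (6),
$$Q\le|D^*|\le3Q,\qquad Q\doteq\frac c{\Omega(\delta+\Omega^2)}.$$
By Lemma 1(a), the distance to the equilibrium does not increase. So $|U_T|\le2\sqrt3\,|D^*|$.

Average (7) over $0\le n<T$, and denote the averages by brackets. This gives
$$\langle D\rangle=G(w)\langle e\rangle+\eta,\qquad \eta\doteq-\frac{w\hat z_T}{T(w-1)}+\frac{\gamma w\hat p_T}{T(w-\gamma)} .$$
Since $\langle e\rangle=1-\operatorname{Re}\langle D\rangle$, it follows that
$$\langle D\rangle=D^*(1-\operatorname{Re}\eta)+\eta,\qquad |\eta|\le\frac{\sqrt2\,|U_T|}{\lambda T\Omega}\le\frac{5|D^*|}{\lambda T\Omega}.$$
The hypothesis and $c\le4/3$ give $|\eta|\le1/4$. The hypothesis also gives $\lambda T\Omega\ge40$, so $|\eta|\le|D^*|/8$. Therefore $|\langle D\rangle|\ge Q/2$, which proves (a) because $D_0=0$.

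(b) Solving (3) gives
$$e_n=1-c\lambda\sum_{k=1}^{n-1}(1-\gamma^{n-k})\cos(\omega(n-k))\,e_k .$$
Thus, for large $|u|$,
$$\sum_{n\ge1}e_nu^{-n}=\frac1{(u-1)F(u)},\qquad F(u)\doteq1+\tfrac12\big(G(uw)+G(u\bar w)\big).$$
The function $F$ is real and continuous on $[1,\infty)$. It tends to $1$ at infinity, and $F(1)<0$ by (6). So the rational generating function has a pole at some $u_0>1$.

Multiply it by a polynomial in $1/u$ that leaves a simple pole at $u_0$ as the only nonzero pole. This shows that a fixed linear combination of $e_n,\dots,e_{n-j}$, for some fixed $j$, equals $u_0^n$ for all large $n$. Since $|e_{n+1}|\le1+\rho_n(\omega)$, any $s\in(1,u_0)$ works. ∎

## 6. Approximation by the Averaged Recursion

Assume C0–C2 with $\sum a(n)<\infty$. As $\lambda\to0$, the matrix $\bar A\doteq\mathbb EA_n$ approaches a matrix $A_*$ whose eigenvalues solve $s^2+s+cr_i=0$. Thus $A_*$ is stable. By compactness there is a constant $t_0\ge2$ such that, for small $\lambda$,
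$$B\doteq\lceil t_0/\lambda\rceil,\qquad \bar\Phi\doteq(I+\lambda\bar A)^B\qquad\text{satisfy}\qquad\|\bar\Phi\|\le\tfrac14 .$$

Block $k\ge0$ consists of the times $-(k+1)B<n\le-kB$. Over this block, (4) acts as $u\mapsto\Phi_ku+Y_k$. With $\bar A$ in place of $A_n$, it acts as $u\mapsto\bar\Phi u+\bar Y_k$. Put $\Pi_k\doteq\Phi_0\cdots\Phi_{k-1}$ and
$$U\doteq\sum_{k\ge0}\Pi_kY_k,\qquad \bar U\doteq\sum_{k\ge0}\bar\Phi^k\bar Y_k,\qquad \mathcal E\doteq\{\|\Pi_k\|\le2\cdot2^{-k/12}\ \text{for all }k\}.$$
The corresponding coefficient errors are $\Delta_\infty\doteq[I,-\sqrt\gamma I]\,U$ and $\bar\Delta\doteq[I,-\sqrt\gamma I]\,\bar U$.

Let $U^{(n)}$ be the state at time $0$ when (4) is started from $U_0$ at time $-n$. It has the same law as $U_n$.

> **Lemma 3: Averaging.** For small $\lambda$, we have $U^{(n)}\to U$ almost surely and $\mathbb E[|U|^21_{\mathcal E}]\le C\lambda$.
>
> If $\lambda\to0$ and $c\to c_*>0$, then
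> $$\mathbb P(\mathcal E)\to1,\qquad \mathbb E[|U-\bar U|^21_{\mathcal E}]=o(\lambda),$$
> and $\lambda^{-1/2}\bar\Delta$ converges to $\mathcal N(0,\Sigma_{c_*})$ in law and in second moments. In particular, $\lambda^{-1/2}\Delta_\infty\Rightarrow\mathcal N(0,\Sigma_{c_*})$.

*Proof.* **One block.** Relabel the times of block $k$ as $1,\dots,B$, and define
$$\xi_k\doteq\lambda\max_{m\le B}\Big\|\sum_{j=1}^m(x_jx_j^{\mathrm T}-R)\Big\|,\qquad \zeta_k\doteq\lambda\max_{m\le B}\Big|\sum_{j=1}^mx_jv_j\Big| .$$
Both are bounded by $C$. By (1), their $L^2$ norms are at most $C\sqrt\lambda$, and $\zeta_k^2/\lambda$ is uniformly integrable. Hence, for all $j,k$,
$$\|\xi_j\zeta_k\|_2=o(\sqrt\lambda).\tag{8}$$

Let $\Phi(j)=(I+\lambda A_B)\cdots(I+\lambda A_{j+1})$ and $\bar\Phi(j)=(I+\lambda\bar A)^{B-j}$. These matrices are bounded by $C$, and their increments in $j$ are bounded by $C\lambda$. We have $Y_k=\lambda\sum_j\Phi(j)W_j$, similarly for $\bar Y_k$, and
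$$\Phi(j)-\bar\Phi(j)=\lambda\sum_{i=j+1}^B\Phi(i)(A_i-\bar A)(I+\lambda\bar A)^{i-1-j}.$$
Summation by parts gives a constant $C_1$ with
$$\max_j\|\Phi(j)-\bar\Phi(j)\|\le C_1\xi_k,\qquad \|\Phi_k\|\le\tfrac14+C_1\xi_k,\qquad |Y_k|+|\bar Y_k|\le C\zeta_k.\tag{9}$$

Split the block into $J\le B$ nearly equal pieces. Summation by parts bounds the contribution of piece $i$ to $Y_k-\bar Y_k$ by $C(\xi_k+1/J)\zeta^{(i)}$, where $\zeta^{(i)}$ is the analogue of $\zeta_k$ for that piece. Here $\zeta^{(i)}\le2\zeta_k$ and $\|\zeta^{(i)}\|_2\le C\sqrt{\lambda/J}$. Thus
$$\|Y_k-\bar Y_k\|_2\le CJ\|\xi_k\zeta_k\|_2+C\sqrt{\lambda/J}.$$
Since $J$ is arbitrary, (8) gives $\|Y_k-\bar Y_k\|_2=o(\sqrt\lambda)$.

**All blocks.** By (9) and the arithmetic–geometric mean inequality,
$$\|\Pi_k\|\le\Big(\frac14+\frac{C_1}k\sum_{j<k}\xi_j\Big)^k .$$
The sequence $\{\xi_j\}$ is stationary and mixing, with mean at most $C\sqrt\lambda$. By the ergodic theorem, $\Pi_k$ decays exponentially almost surely for small $\lambda$. By the maximal ergodic inequality, $\mathbb P(\mathcal E^c)\le4C_1\mathbb E\xi_0\to0$. For $k=\lfloor n/B\rfloor$,
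$$\Big|U^{(n)}-\sum_{j<k}\Pi_jY_j\Big|\le C(1+|U_0|)\|\Pi_k\|,\tag{10}$$
so $U^{(n)}\to U$ almost surely. Minkowski's inequality and (9) give $\|U1_{\mathcal E}\|_2\le C\sqrt\lambda$.

The identity $\Pi_k-\bar\Phi^k=\sum_{j<k}\Pi_j(\Phi_j-\bar\Phi)\bar\Phi^{k-1-j}$ now yields
$$\|(U-\bar U)1_{\mathcal E}\|_2\le C\sum_k\Big\|\zeta_k\min\Big\{2^{-k/12},\sum_{j<k}\xi_j\Big\}\Big\|_2+C\|Y_0-\bar Y_0\|_2 .$$
This is $o(\sqrt\lambda)$ by (8) and dominated convergence.

**The averaged limit.** We have $\bar U=\lambda\sum_{j\ge0}(I+\lambda\bar A)^jW_{-j}$. As functions of $t=\lambda j$, the weights converge in $L^2(0,\infty)$ to $\exp(tA_*)$. Approximate this limit by compactly supported step functions. The covariances of $x_nv_n$ are absolutely summable, so the resulting $L^2$ error in $\lambda^{-1/2}\bar U$ is at most $C$ times the $L^2$ error of the weights.

For step functions, (F2) gives asymptotic normality on each interval. Distinct intervals are asymptotically independent by C2, after deleting gaps of length $\lambda^{-1/2}$. Second moments converge by summability of the covariances.

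Hence the limit of $\lambda^{-1/2}\bar\Delta$ is centered Gaussian, with covariance entries $c_*^2S_{ij}\int_0^\infty h_ih_j$. Here, with $k_i=c_*r_i$,
$$h_i''+h_i'+k_ih_i=0,\qquad h_i(0)=0,\qquad h_i'(0)=1 .$$
Put $I_0=\int h_ih_j$, $I_1=\int h_i'h_j$ and $I_2=\int h_i'h_j'$. Integration by parts gives
$$I_2=I_1+k_iI_0=-I_1+k_jI_0,\qquad 2I_2+(k_j-k_i)I_1=1 .$$
So $1/I_0=k_i+k_j+(k_i-k_j)^2/2$, which is (2). ∎

## 7. Long Stretches without Contraction

It remains to bound the error outside $\mathcal E$. For $\delta\ge0$, define
$$H\doteq\sum_{n>1/\lambda}a(n)\,\psi(\lambda n).$$

> **Lemma 4: Contribution of Rare Stretches.** Assume C0–C2, $\sum a(n)<\infty$ and $\delta\ge0$. For small $\lambda$,
> $$\mathbb E\big[(|U|^2+|\bar U|^2)1_{\mathcal E^c}\big]\le C\lambda(\lambda+H).$$
> If $H<\infty$, then $U^{(n)}\to U$ in $L^2$.

*Proof.* Call block $k$ *bad* if $C_1\xi_k>1/4$. This has probability at most $C\lambda\le1/4$. Every block has $\|\Phi_k\|\le1$ by Lemma 1(a). A block that is not bad has $\|\Phi_k\|\le1/2$ by (9).

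Monotonicity gives $\sum_{j\ge1}a(jB)\le B^{-1}\sum_na(n)\le C\lambda$. So the number of bad blocks among $m$ consecutive blocks has variance at most $Cm\lambda$. By Chebyshev's inequality, the probability that at least half of them are bad is at most $C\lambda/m$.

For $m=1,2,4,\dots$, let $\mathcal B_m$ be the event that each of the groups $\{0,\dots,m-1\}$ and $\{2m,\dots,3m-1\}$ is at least half bad. By C2,
$$\mathbb P(\mathcal B_m)\le C\lambda^2/m^2+a(mB).$$
These probabilities are summable. Let $M$ be the largest $m$ for which $\mathcal B_m$ occurs, with $M=0$ if there is none.

If $m>M$ and $3m\le k<6m$, then $\|\Pi_k\|\le2^{-m/2}\le2^{-k/12}$. Hence
$$\|\Pi_k\|\le2\cdot2^{-k/12}\qquad\text{for all }k\ge6M .$$
In particular, $\mathcal E^c\subseteq\{M\ge1\}$.

The sum $\sum_{k<6M}\Pi_kY_k$ is the response from zero to the last $6MB$ samples. Lemma 1(b) bounds its squared norm by $CM\psi(M)$. The rest of the series has norm at most $C$, and $|\bar U|\le C$. Therefore
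$$(|U|^2+|\bar U|^2)1_{\mathcal E^c}\le CM\psi(M).$$

Since $\lambda B\ge2$,
$$m\,\psi(m)\,a(mB)\le\lambda\sum_{mB/2<n\le mB}a(n)\psi(\lambda n).$$
Also $\sum_m\psi(m)/m\le C$, the sum being over powers of two. Thus
$$\mathbb E[M\psi(M)]\le\sum_mm\,\psi(m)\,\mathbb P(\mathcal B_m)\le C\lambda^2+\lambda H .$$

The same splitting gives $\sup_n|U^{(n)}|^2\le C(1+|U_0|^2+M\psi(M))$. Dominated convergence proves the last claim. ∎

## 8. Signals with Rare Bursts

We now place the rotating inputs inside a signal with a prescribed rate. Superposing rare long episodes is a standard way to build mixing counterexamples; see [14].

Fix any rate $a$. For $T=2,4,8,\dots$, put $\pi_T\doteq(a(T)-a(2T))/4$. Sums over $T$ run over these values. Telescoping gives
$$a(n)\le4\sum_{T>n/2}\pi_T\qquad(n\ge2).\tag{11}$$
Hence, for $N\ge2$ and nondecreasing $\chi\ge0$,
$$\sum_{n\ge N}a(n)\chi(n)\le8\sum_{T>N/2}\pi_T\,T\,\chi(2T).\tag{12}$$

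> **Lemma 5: Burst Signals.** Let $\omega_T\in(0,\pi)$ be given frequencies, possibly random. There is a signal satisfying C0–C2, with $|x_n|=|v_n|=1$ and $R=I/d$, such that
> $$\liminf_{n\to\infty}\mathbb E\,\phi(|\Delta_n|)\ge\frac14\sum_T\frac{\pi_T}T\sum_{m=1}^T\mathbb E\,\phi(\rho_m(\omega_T))\tag{13}$$
> for all gains, all initial values and all nondecreasing $\phi\ge0$.

*Proof.* **Construction.** For each $T$ and $s\in\mathbb Z$, the burst $(T,s)$ occupies the times $s+1,\dots,s+T$. It is active with probability $\pi_T/T$. It carries a Haar orthogonal matrix $O$, a uniform sign $\sigma$, and a copy $\omega$ of $\omega_T$. All these variables are independent. At time $s+m$ an active burst proposes
$$x=O(\cos m\omega,\sin m\omega,0,\dots,0)^{\mathrm T},\qquad v=\sigma .$$
Since $\sum\pi_T\le1/4$, almost surely each time is covered by finitely many active bursts. Use the longest one, breaking ties by the earliest start. At uncovered times, use an independent uniform unit vector and an independent uniform sign. The signal is stationary, with $R=I/d$ and $\mathbb E[x_nv_n]=0$.

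**Mixing.** Some active burst covers both $0$ and $n$ with probability at most $\sum_{T>n}\pi_T\le a(n)/4$. Deleting all such bursts makes the signal at times $\le0$ independent of the signal at times $\ge n$. The difference in C2 is therefore at most $3a(n)/4$.

**Lower bound.** Call an active burst *clean* if it meets no other active burst of at least its length. Fewer than $2T'$ bursts of length $T'\ge T$ meet a given burst of length $T$. So an active burst is clean with probability at least $1-2\sum\pi_{T'}\ge1/2$. Clean bursts are disjoint, and each determines the signal on its whole interval.

Let $1\le m\le T\le n$, and suppose that $(T,n-m)$ is clean. By linearity, $\Delta_n=u+\sigma u'$, where $|u'|=\rho_m(\omega)$ and neither $u$ nor $u'$ depends on the sign $\sigma$ of this burst. For at least one of the two signs, $|\Delta_n|\ge|u'|$. Summing over these disjoint events and letting $n\to\infty$ gives (13). ∎

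## 9. Worst-Case Mean-Square Error

Let $\mathcal M(\lambda,c)$ be the supremum of $\limsup_n\mathbb E|\Delta_n|^2$ over all signals that satisfy C0–C2 and $R\succeq I/(2d)$.

> **Theorem 1: Worst-Case Error of Momentum LMS.** Let $d\ge2$, let $a$ be a summable rate, and let $c_0>0$. For small $\lambda$, and all $c\ge c_0$ with $\delta\ge0$,
> $$\mathcal M(\lambda,c)\asymp\lambda\Big(1+\sum_{n\ge1}a(n)\min\big\{\sqrt{1+\lambda n},\,1/\delta\big\}\Big).$$
> Both sides may be infinite. The implied constants and the range of $\lambda$ depend only on $d$, $a$ and $c_0$.

*Proof.* Lemmas 3 and 4 give the upper bound.

For the lower bound, first take independent uniform unit regressors and independent uniform signs $v_n$. Then $\operatorname{tr}\Sigma_c=cd/2$. Lemma 3, Fatou's lemma and compactness in $c$ give $\mathcal M\ge\lambda/C$. This also accounts for the terms with $n<160/\lambda$, whose sum is at most $C$.

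For each $T$ with $t=\lambda T>80$, choose $\omega_T$ so that $\Omega\le1$ and $t\,\Omega^2(\delta+\Omega^2)=80$. Choose the other frequencies arbitrarily. Then $\Omega^2\le\sqrt{80/t}$, and Lemma 2(a) gives
$$\frac1T\sum_{m=1}^T\rho_m(\omega_T)^2\ge\frac{c^2\,t}{320(\delta+\Omega^2)}\ge\frac{t\,\psi(t)}C .$$
Apply (13) with $\phi(u)=u^2$, and then (12) with $N=160/\lambda$ and $\chi(n)=\psi(\lambda n)$. This accounts for the remaining terms. ∎

- For $a(n)=n^{-q}$ with $1<q<3/2$, the worst-case error is of order $\lambda+\lambda^q\delta^{2q-3}$.
- At $c=1$ this is $\lambda+\lambda^{3(q-1)}$. The two terms balance at $q=4/3$.
- On the boundary $\delta=0$, the worst-case error is finite exactly when $\sum\sqrt n\,a(n)<\infty$.

The signal in this proof depends on the gains. The next two signals do not.

> **Theorem 2: Two Counterexamples.** For every rate $a$ and every $d\ge2$ there are two signals satisfying C0–C2, with $|x_n|=|v_n|=1$ and $R=I/d$, that have the following properties.
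>
> (A) On the first, for each fixed $c\le1$ and all small $\lambda$,
> $$\liminf_{n\to\infty}\mathbb E(|\Delta_n|^2-1)_+\ge\frac1C\Big(\frac\lambda\delta\Big)^2\sum_{n\ge\lambda^{-3}}a(n).$$
>
> (B) On the second, if $a$ is subexponential, then $\mathbb E|\Delta_n|^\nu\to\infty$ for every $\nu>0$ and all gains with $\delta<0$.
>
> If $a$ is summable, both signals nevertheless satisfy $\lambda^{-1/2}\Delta_\infty\Rightarrow\mathcal N(0,cP_0)$ for every fixed $c>0$.

*Proof.* (A) Use Lemma 5 with $|\exp(i\omega_T)-1|=\min\{1,\sqrt{160/T}\}$. For $c\le1$ we have $\lambda/2\le\delta\le1$. If $T>\lambda^{-3}/2$ and $\lambda$ is small, then
$$\Omega^2=\frac{160}{T\lambda^2}\le320\lambda\le\min\{1,640\delta\},\qquad \lambda T\Omega^2\delta\ge80 .$$
By Lemma 2(a), the average of $\rho_1,\dots,\rho_T$ is at least $\lambda\sqrt T/(C\delta)$. This exceeds $2$ for small $\lambda$. Jensen's inequality for $\phi(u)=(u^2-1)_+$ gives
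$$\frac1T\sum_{m=1}^T\phi(\rho_m)\ge\frac{T\lambda^2}{C\delta^2}.$$
Now apply (13), and then (12) with $\chi=1$ and $N=\lambda^{-3}$.

(B) For every $T$, let $\omega_T=1/j$ with probability $2^{-j}$, $j\ge1$. If $\delta<0$, some fixed $j$ satisfies the hypothesis of Lemma 2(b). For some $s>1$ and $T_0$, the right side of (13) with $\phi(u)=u^\nu$ is then at least
$$2^{-j-2}\sum_{T\ge T_0}\frac{\pi_T\,s^{\nu T}}T .$$
If this were finite, $\pi_T$ would decay exponentially in $T$. By (11), $a$ would decay exponentially too, which is a contradiction.

The last statement follows from Lemma 3, since $R=I/d$ implies $\Sigma_c=cP_0$. ∎

## 10. Mixing Needed with and without Momentum

Call a rate $a$ *sufficient* for a fixed $c$ if every signal satisfying C0–C2 has
$$\lim_{\lambda\to0}\ \frac1\lambda\,\lim_{n\to\infty}\mathbb E[\Delta_n\Delta_n^{\mathrm T}]=\Sigma_c,\tag{14}$$
where the inner limit must exist for all small $\lambda$.

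> **Theorem 3: Mixing Rates for the Asymptotic Covariance.** Consider the bounded signals of C0–C2, in any fixed dimension $d\ge2$.
>
> (i) For $c<1$, a rate is sufficient if and only if $\sum a(n)<\infty$.
>
> (ii) For $c=1$, a rate is sufficient if and only if $n^{4/3}a(n)\to0$.
>
> (iii) For $c>1$, no subexponential rate is sufficient. The rate $\exp(-n\log^2n)$ is sufficient.
>
> (iv) For plain LMS with gain $\lambda$, every summable rate gives (14), with $P_0$ in place of $\Sigma_c$.

*Proof.* For a summable rate, Lemma 3 reduces (14) to two statements:
$$U^{(n)}\to U\ \text{ in }L^2,\qquad \mathbb E[(|U|^2+|\bar U|^2)1_{\mathcal E^c}]=o(\lambda).\tag{15}$$
When $\delta\ge0$, Lemma 4 gives both as soon as $H\to0$.

**(i)** If $a$ is summable, then $H\le(1-c)^{-1}\sum_{n>1/\lambda}a(n)\to0$. If it is not, the mean-square error diverges on signal (A).

**(ii)** Splitting the sum at $\lambda^{-3}$ gives
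$$H\le\sqrt{2\lambda}\sum_{1/\lambda<n\le\lambda^{-3}}\sqrt n\,a(n)+\frac2\lambda\sum_{n>\lambda^{-3}}a(n)\le C\sup_{n>1/\lambda}n^{4/3}a(n).$$
This proves sufficiency.

For necessity, we may assume that $a$ is summable, since otherwise the error diverges on signal (A). Suppose that $a(N)\ge\varepsilon N^{-4/3}$ for infinitely many $N$. Along $\lambda^{-3}=N/2$,
$$\sum_{n\ge\lambda^{-3}}a(n)\ge\frac N2\,a(N)\ge\frac{\varepsilon\lambda}3 .$$
On signal (A), write $|\Delta_n|^2=\min\{|\Delta_n|^2,1\}+(|\Delta_n|^2-1)_+$. Take expectations, let $n\to\infty$, divide by $\lambda$, and let $\lambda\to0$ along this sequence. The first term contributes at least $\operatorname{tr}\Sigma_1$, by Lemma 3 and Fatou's lemma. The second contributes at least $\varepsilon/C$, by Theorem 2(A). So (14) fails.

**(iii)** For small $\lambda$ we have $\delta<0$, so Theorem 2(B) gives the negative statement.

For the positive statement we use a blocking argument in the style of Bryc and Dembo [15]. Put $b_k=(1/4+C_1\xi_k)^2$, and choose a constant $L\ge0$ with $b_k\le e^L$. Define
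$$u(m)\doteq\mathbb E[b_0\cdots b_{m-1}]\ge\mathbb E\|\Pi_m\|^2,\qquad \ell(m)\doteq(\log(m+2))^{-1/2}.$$
We claim that $u(m)\le\exp(-m-m\ell(m))$ for all $m\ge1$, if $\lambda$ is small.

For large $m$, write $m=2m'+g$ with integers $m'$ and $g=m(\log m)^{-7/4}+O(1)$. Bounding the middle $g$ factors and applying (F1) gives
$$u(m)\le e^{Lg}u(m')^2+4e^{Lm}a(g).$$
The second term is at most $e^{-2m}/2$ for large $m$, because $g\log^2g\sim m(\log m)^{1/4}$. If the claim holds at $m'$, the first term is at most
$$\exp\big(-m-m\ell(m/2)+(L+2)g\big).$$
This is at most $\frac12\exp(-m-m\ell(m))$ for large $m$, because $\ell(m/2)-\ell(m)\asymp(\log m)^{-3/2}$.

So the induction step holds beyond some $m_0$ that does not depend on $\lambda$. For $m\le m_0$, we have $u(m)\to16^{-m}<e^{-2m}$ as $\lambda\to0$. This proves the claim.

Next use (9), and apply (F1) across block $k-1$. This gives
$$\mathbb E|\Pi_kY_k|^2\le C\min\{e^{-k},\ \lambda e^{-k}+e^{Lk}a(B)\}\le C\lambda e^{-k/2}.$$
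For the last step, use the second entry when $k\le2\log(1/\lambda)$ and the first otherwise. Together with (10) and the claim, this proves the first half of (15).

For fixed $k$, the matrix $\Pi_k$ is bounded, $\zeta_k^2/\lambda$ is uniformly integrable, and $\mathbb P(\mathcal E^c)\to0$. Hence $\|\Pi_kY_k1_{\mathcal E^c}\|_2=o(\sqrt\lambda)$. Dominated convergence in $k$ gives $\|U1_{\mathcal E^c}\|_2=o(\sqrt\lambda)$. The same argument applies to $\bar U$, which completes (15).

**(iv)** Plain LMS has the form (4), with $U_n=\Delta_n$, $A_n=-x_nx_n^{\mathrm T}$ and $W_n=x_nv_n$. It satisfies
$$|\Delta_n|^2-|\Delta_{n-1}|^2\le\lambda(2e_nv_n-e_n^2)\le\lambda v_n^2 .$$
So Lemma 1 holds with $\psi\equiv1$. The proofs of Lemmas 3 and 4 then apply with $A_*=-R$. The limiting covariance is $\int_0^\infty e^{-tR}Se^{-tR}dt=P_0$, and $H=\sum_{n>1/\lambda}a(n)\to0$. ∎

For a direct comparison, take $c=1$ and signal (A) with $a(n)=n^{-q}$, $1<q<4/3$.

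- Momentum LMS and plain LMS with gain $\lambda$ have the same effective gain and the same normalized weak limit, $\mathcal N(0,P_0)$.
- The steady-state mean-square error of plain LMS is $O(\lambda)$.
- That of Momentum LMS is of exact order $\lambda^{3(q-1)}$, by Theorems 1 and 2. It is larger by a factor of order at least $\lambda^{3q-4}$, which tends to infinity.

## 11. Summary

- We studied when the weak limit of Momentum LMS with $\mu=c(1-\gamma)^2$ gives its true second moments, for stationary signals with $|x_n|\le1$, bounded noise and $d\ge2$.
- For $c<1$ the exact requirement on the mixing rate is summability. At $c=1$ it becomes $a(n)=o(n^{-4/3})$.
- The exponent comes from slowly rotating bursts of length about $\lambda^{-3}$, which produce squared errors of order $\lambda^{-3}$. Their probability must be $o(\lambda^4)$.
- For $c>1$, all moments can diverge under any subexponential rate. We do not decide whether an exponential rate is sufficient there.
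- Scalar regressors, unbounded signals, and lower bounds for tapped-delay-line regressors are not covered.
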